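# Exact Representation by a Single ReLU Recurrent Layer with Sharp Width Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a stacked ReLU recurrent neural network can be replaced by a single recurrent layer without changing or delaying its output. For scalar tokens it always can: one layer represents every past-dependent sequence of continuous piecewise linear functions. We then determine the cost. On sequences of fixed length $N$, replacing $L\ge2$ layers of width $W$ by one layer takes width $\Theta\big(W^{\binom N2+N(L-1)+1}\big)$ in the worst case. Replacing a feedforward network with $L$ hidden layers takes width $\Theta\big(W^{N(L-1)+1}\big)$. For fixed $W\ge3$ and $L\geq 2$, the cost of removing the stack is $2^{\Theta(N)}$. A lower bound with exponent quadratic in $N$ holds even for pointwise limits of networks with unrestricted weights. Over a finite alphabet, by contrast, the cost is linear in $W$ and independent of $N$.

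## 1 Introduction

A recurrent neural network (RNN) is usually made deep by stacking recurrent layers [12]. Jiao, Wang and Yan [5] built an approximation and regression theory for stacked ReLU RNNs on an exact equivalence with feedforward neural networks (FNNs). Their conversion develops a construction of Song et al. [14]. It turns an FNN with $L$ hidden layers that reads $N$ tokens into an RNN with $2L+2N+2$ recurrent layers. A single recurrent layer, however, is already deep when unrolled in time. It is therefore natural to ask whether the equivalence needs a stack at all.

The difficulty is that a single layer passes the newest token through only one nonlinearity, the preceding token through two, and so on. Existing results avoid this constraint. Turek et al. [16] flatten $L$ recurrent layers into one, but delay the output by $L-1$ steps. Brunck et al. [1] and Zimmermann [17] recently proved that two hidden layers represent every continuous piecewise linear (CPWL) function. This reduces the number of recurrent layers to two, and since one hidden layer is not enough [10], that argument stops there. Lizaire et al. [8] prove strict depth hierarchies for linear and multiplicative RNNs. To our knowledge, neither the exact expressive power of one ReLU recurrent layer without delay nor the width it needs to replace a stack has been determined.

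### 1.1 Contributions

We consider two questions.

**Q1.** *Can one recurrent layer represent everything that a stack represents?*

**Q2.** *When it can, how wide must it be?*

Our answers are as follows.

- One layer represents all past-dependent CPWL sequences if and only if the tokens are scalars. For scalar tokens and fixed length, its width is linear in the number of simplices on which the targets are affine.
- For scalar tokens we find the exact exponent of the width needed to replace a stacked RNN or an FNN. We also show that a two-layer RNN of width three can require a single layer of width $2^{N-1}$, and that exponential width in $N$ always suffices for a fixed stack.
- We prove a separation between one layer and two that survives pointwise limits, with no bound on the weights.
- We show that these costs disappear over a finite alphabet, and become linear in $N$ for Lipschitz targets at fixed accuracy. Both statements hold in every token dimension.

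### 1.2 Organization

Section 2 defines the networks and states the results. Sections 3 to 6 prove Theorems 1 to 4, and Section 7 concludes. Appendix A proves the lemmas and Proposition 1.

## 2 Summary of Results

We write $\sigma(s)=\max\{s,0\}$, applied componentwise. An input sequence is $X=(x_1,\dots,x_N)$ with tokens $x_t\in[0,1]^{d_x}$, and $x_{1:t}$ is its prefix of length $t$. Outputs are scalar; vector outputs are obtained by running networks in parallel.

### 2.1 Networks and piecewise linear functions

We use the architecture of [5]. A network $\mathcal N\in\mathcal{RNN}_{d_x}(W,L)$ has states $h^l_t\in\mathbb R^W$ and outputs given by

$$
h^0_t=Px_t,\qquad h^l_t=\sigma\big(A_lh^l_{t-1}+B_lh^{l-1}_t+c_l\big)\quad(1\le l\le L),\qquad \mathcal N(X)[t]=Qh^L_t,
$$

with $h^l_0=0$. The class $\mathcal{FNN}_N(W,L)$ consists of ReLU FNNs with $N$ real inputs and $L$ *hidden* layers of width $W$.

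A *dissection* of a full-dimensional polytope in $\mathbb R^n$ is a finite family of $n$-simplices with disjoint interiors whose union is the polytope. A continuous function $f$ on a box is CPWL if it is affine on each simplex of some dissection. We write $s(f)$ for the least number of simplices in such a dissection.

A *past-dependent CPWL sequence* consists of CPWL functions $f^{(t)}(x_{1:t})$ for $1\le t\le N$. The outputs of every ReLU RNN form such a sequence.

### 2.2 One recurrent layer suffices

**Theorem 1.** *Let $d_x=1$ and let $\{f^{(t)}\}_{t=1}^N$ be a past-dependent CPWL sequence. There is $\mathcal N\in\mathcal{RNN}_1(M,1)$ with*

$$
M\le N+C_N\sum_{t=1}^N s(f^{(t)})
$$

*such that $\mathcal N(X)[t]=f^{(t)}(x_{1:t})$ for all $X\in[0,1]^N$ and $t\le N$. The constant $C_N$ depends only on $N$.*

The identity

$$
\sigma(a+\sigma(b))=\sigma(a)+\sigma(b-\sigma(-a))
$$

illustrates the mechanism: it moves the nesting from $b$ to $a$. The theorem says that such moves are possible for every CPWL function and every prescribed order of its variables. In the classical nested representations of CPWL functions [7], every level may read every variable. Here each level reads only one.

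The next proposition describes what happens for vector tokens and for two layers. It follows readily from [1, 10, 16], and we include it for comparison.

**Proposition 1.**

1. *If $d_x\ge2$, two recurrent layers represent every past-dependent CPWL sequence, and one layer does not.*
2. *For every $d_x$, each stacked RNN agrees with some two-layer RNN on sequences of all lengths.*

### 2.3 The width of a single layer

Let $M_{\rm R}(W,L,N)$ be the least $M$ such that every network in $\mathcal{RNN}_1(W,L)$ agrees on $[0,1]^N$, at all time steps, with a network in $\mathcal{RNN}_1(M,1)$. Let $M_{\rm F}(W,L,N)$ be the least $M$ such that every function in $\mathcal{FNN}_N(W,L)$ agrees on $[0,1]^N$ with the output at time $N$ of a network in $\mathcal{RNN}_1(M,1)$. Put

$$
E=\binom N2+N(L-1)+1 .
$$

**Theorem 2.** *Let $N\ge1$ and $L\ge2$.*

1. *For $W\ge3N$,*
$$
2^{1-N}\Big(\frac W{3N}\Big)^{E}\le M_{\rm R}(W,L,N)\le C_{N,L}\,W^{E}.
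$$
2. *For $W\ge3N$,*
$$
2^{1-N}\Big(\frac W{3N}\Big)^{N(L-1)+1}\le M_{\rm F}(W,L,N)\le C_{N,L}\,W^{N(L-1)+1}.
$$
3. *For $W\ge3$,*
$$
2^{N-1}\le M_{\rm R}(W,L,N)\le (C_{W,L})^N .
$$

*Each constant depends only on its subscripts.*

Counting linear pieces in the last token, as in [15], gives only the exponent $L$. The true exponent is $N(N+1)/2+1$ already for two layers. The difference $\binom N2$ between parts 1 and 2 is the contribution of recurrence.

Proposition 1 shows where the dependence on $N$ arises. Passing from $L$ layers to two has a cost independent of $N$, while passing from two layers to one can have a cost exponential in $N$. This also happens for stacks with contracting dynamics; see the remark in Section 4.

### 2.4 Limits of one-layer networks

Theorem 2 concerns exact equality. It leaves open whether narrow one-layer networks with growing weights could converge to every stack. They cannot.

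**Theorem 3.** *Let $N\ge3$, $L\ge2$, and let $w\ge2$ be an integer. There is $\mathcal N\in\mathcal{RNN}_1(5Ew,L)$ with the following property. If $\mathcal N_n\in\mathcal{RNN}_1(M,1)$ and $\mathcal N_n(X)[N]\to\mathcal N(X)[N]$ for every $X\in[0,1]^N$, then*

$$
M\ge w^{E/2-L}.
$$

For example, take $L=w=2$. Some two-layer network of width $O(N^2)$ then has positive uniform distance from the class of all one-layer networks of width less than $2^{N^2/4-1}$.

### 2.5 Finite alphabets and fixed accuracy

**Theorem 4.** *Let $d_x\ge1$ and $\mathcal N\in\mathcal{RNN}_{d_x}(W,L)$.*

1. *If $\Sigma\subset[0,1]^{d_x}$ has $q\ge2$ elements, then $\mathcal N$ agrees on $\Sigma^N$, at all time steps, with a network in $\mathcal{RNN}_{d_x}(6q^LW+1,1)$.*
2. *Suppose that each map $X\mapsto\mathcal N(X)[t]$ takes values in $[-1,1]$ and is $\Lambda$-Lipschitz for the maximum norm on $[0,1]^{d_x\times N}$. For every $\varepsilon>0$, some network in $\mathcal{RNN}_{d_x}(CNW,1)$ approximates $\mathcal N$ uniformly within $\varepsilon$ at all time steps. The constant $C$ depends only on $d_x,L,\Lambda$ and $\varepsilon$.*

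In part 1 the weights may depend on $N$, but the width does not.

## 3 Proof of Theorem 1

We first separate the representation problem from weight sharing. A *cascade* is a sequence of function spaces $V_0=\mathbb R,V_1,\dots,V_t$, where $V_j$ is spanned by the constant $1$ and finitely many *neurons of stage $j$*,

$$
\sigma\big(bx_j+g(x_{1:j-1})\big),\qquad b\in\mathbb R,\quad g\in V_{j-1}.
$$

For $f:[0,1]^t\to\mathbb R$, let $\kappa(f)$ be the least total number of neurons in a cascade with $f\in V_t$, or $\infty$ if there is none. Placing cascades side by side and appending a stage give, respectively,

$$
\kappa\Big(\sum_i c_if_i\Big)\le\sum_i\kappa(f_i),\qquad \kappa\big(\sigma(bx_t+g(x_{1:t-1}))\big)\le1+\kappa(g). \tag{1}
$$

**Lemma 1.** *Functions $f^{(t)}:[0,1]^t\to\mathbb R$, $1\le t\le N$, with $\kappa(f^{(t)})<\infty$ are the outputs of a one-layer RNN of width $N+\sum_t\kappa(f^{(t)})$.*

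We also need a standard bound for hyperplane arrangements.

**Lemma 2.** *Given an $n$-dimensional polytope with $p$ facets and $w$ hyperplanes in $\mathbb R^n$, there is a dissection of the polytope into at most $(2p+2w)^n$ simplices whose interiors avoid the hyperplanes.*

We say that a continuous map on $\mathbb R^n$ *has at most $k$ pieces* if at every point it agrees with one of $k$ fixed affine maps. The number of pieces is submultiplicative under composition. A scalar function with $k$ pieces is affine on each cell cut out by the at most $\binom k2$ hyperplanes on which two distinct pieces coincide. By Lemma 2, its value of $s$ on any box is bounded in terms of $n$ and $k$.

The main step removes the last variable while keeping the remaining functions simple.

**Lemma 3.** *Let $f$ be CPWL on a box $\Omega\subset\mathbb R^n$, with points written as $(z,y)\in\mathbb R^{n-1}\times\mathbb R$. Then*

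$$
f(z,y)=\sum_{i=1}^{m}c_i\,\sigma\big(b_iy+g_i(z)\big)\quad\text{on }\Omega,\qquad m\le(n+2)^2s(f),
$$

*where $b_i,c_i$ are constants and each $g_i:\mathbb R^{n-1}\to\mathbb R$ has at most $n+3$ pieces.*

The idea of extracting the breakpoints in one variable as functions of the others comes from the factorization of tropical polynomials [3] and from cylindrical decomposition [2]. What we need in addition is that the $g_i$ are continuous and of bounded complexity, and that the coefficients do not depend on $z$. The bound on the $g_i$ allows the lemma to be iterated.

**Lemma 4.** *Let $H_0\in\mathbb R^m$ be fixed and let $H_t=\Phi_t(H_{t-1},x_t)$ for $x_t\in[0,1]$, where each $\Phi_t:\mathbb R^{m+1}\to\mathbb R^m$ has at most $k$ pieces. There is $C=C(m,k)$ such that $\kappa(G\circ H_t)\le C^t$ for every $G:\mathbb R^m\to\mathbb R$ with at most $m+4$ pieces.*

These lemmas are proved in Appendices A.1 to A.4.

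*Proof of Theorem 1.* Let $f$ be CPWL on $[0,1]^n$ and apply Lemma 3. If $n=1$, the $g_i$ are constants. If $n\ge2$, apply Lemma 4 with $m=n-1$, $k=1$ and $H_t=(x_1,\dots,x_t,0,\dots,0)$. Since $n+3=m+4$, it bounds every $\kappa(g_i)$ in terms of $n$ alone. By (1),

$$
\kappa(f)\le C_n\,s(f). \tag{2}
$$

The theorem now follows from Lemma 1. ∎

## 4 Proof of Theorem 2

The upper bounds come from counting simplices. For the lower bounds, we show that breakpoints of the final output force breakpoints at the *first* time step, where each neuron can supply only one.

A point $a\in(0,1)$ is a *corner* of a univariate CPWL function if, near $a$, the function is constant on one side of $a$ and has nonzero slope on the other.

**Lemma 5.** *Let $u_1,\dots,u_N$ be CPWL on $[0,1]$, and let $\Psi:\mathbb R\to\mathbb R$ be continuous and piecewise linear with finitely many breakpoints. Let $\mathcal A$ be the set of $a_1\in(0,1)$ such that*

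- *$u_1$ is affine and nonconstant near $a_1$, and*
- *there are corners $a_t$ of $u_t$, $2\le t\le N$, for which $\sum_{t=1}^Nu_t(a_t)$ is a breakpoint of $\Psi$.*

*If a network in $\mathcal{RNN}_1(M,1)$ outputs $\Psi\big(\sum_tu_t(x_t)\big)$ at time $N$ on $[0,1]^N$, then $M\ge|\mathcal A|$.*

The proof, in Appendix A.5, takes one finite difference per token at successively smaller scales. It is similar in spirit to the flag invariants of piecewise linear functions in [6].

Our targets use the sawtooth functions $T_m(x)=\operatorname{dist}(mx,2\mathbb Z)$ on $[0,1]$, familiar from [15]. They satisfy $T_w\circ T_m=T_{wm}$ and

$$
T_w(x)=w\sigma(x)+2w\sum_{j=1}^{w-1}(-1)^j\sigma(x-j/w).
$$

Hence $w+1$ neurons in one layer, followed by a linear map, send $(x,v)\in[0,1]^2$ to $(x,T_w(v))$. We call such a group of neurons a *block*.

*Proof of Theorem 2.*

**Step 1: upper bounds in parts 1 and 2.** In this step, constants depend only on $N$ and $L$. Given a stacked RNN, let its $k$-th *diagonal* consist of the coordinates of the states $h^l_t$ with $1\le l\le L$, $1\le t\le N$ and $l+t-1=k$. It has at most $LW$ neurons. Put $n_k=\min\{k,N\}$. The preactivations of diagonal $k$ are affine functions of diagonal $k-1$ and of $x_{1:n_k}$.

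We claim that $[0,1]^{n_k}$ has a dissection into $O(W^{n_1+\dots+n_k})$ simplices on each of which diagonal $k$ is affine. For $k=1$, cut $[0,1]$ at the at most $W$ breakpoints. For the induction step, take a simplex $\Delta$ of the previous dissection, and replace it by $\Delta\times[0,1]$ if $n_k>n_{k-1}$. This polytope has at most $N+2$ facets, and the new preactivations are affine on it. Lemma 2, applied to their zero hyperplanes, splits it into $O(W^{n_k})$ simplices. This proves the claim.

For $k=N+L-2\ge N$, the exponent is

$$
\frac{N(N+1)}2+N(L-2)=E-1.
$$

The next diagonal is $h^L_N$, and we treat its $W$ neurons separately. Each needs at most one further cut in each simplex, so each has $s=O(W^{E-1})$. By (1) and (2), the output at time $N$ has $\kappa=O(W^E)$. The same argument gives smaller exponents at earlier times, and Lemma 1 yields the upper bound in part 1.

For an FNN, Lemma 2 gives a dissection into $O(W^{N(L-1)})$ simplices on which the first $L-1$ hidden layers are affine. Treating the last $W$ neurons separately gives the upper bound in part 2.

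**Step 2: lower bounds in parts 1 and 2.** Let $w$ be the largest even integer with $N(w+1)\le W$. Then $w\ge2$ and $W/N<w+3<3w$. Given integers $D_1,\dots,D_N\ge1$, put $m_t=w^{D_t}$.

For even $m$, the staircase

$$
U_m(x)=\tfrac12\big(mx+T_m(x)\big)-1
$$

has a corner at $(2j+1)/m$ with value $j$, for each $j=0,\dots,m/2-1$. Put $R_t=\prod_{i=2}^{t-1}(m_i/2)$ and $R=R_{N+1}$, and define

$$
u_1=-(wR+1)T_{m_1},\qquad u_t=R_tU_{m_t}\quad(t\ge2),\qquad \Psi(s)=\sum_{i=0}^{w-1}\sigma(s+1+iR).
$$

By mixed-radix expansion, $\sum_{t\ge2}u_t(a_t)$ takes every value in $\{0,\dots,R-1\}$ at corners. Hence $\mathcal A$ contains every $a_1$ with $(wR+1)T_{m_1}(a_1)\in\{1,\dots,wR\}$. The function $T_{m_1}$ takes each value in $(0,1)$ at $m_1$ points, and is affine and nonconstant near each of them. By Lemma 5, a single layer that outputs $f=\Psi(\sum_tu_t(x_t))$ has width

$$
M\ge m_1wR=2^{1-N}w^{1+D_1+\dots+D_N}. \tag{3}
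$$

The argument of $\Psi$ is an affine function of the pairs $(x_t,T_{m_t}(x_t))$. An FNN computes these pairs for $D_t=L-1$ with $L-1$ layers of $N$ blocks, and computes $\Psi$ in its last hidden layer. Thus (3) gives the lower bound in part 2.

For part 1, put $N$ blocks in the first recurrent layer. Block $1$ reads $(x_t,x_t)$ at time $t$. Block $j\ge2$ reads the output of block $j-1$ from the previous time step. At time $N$, block $N-t+1$ outputs $(x_t,T_{w^{N-t+1}}(x_t))$. Layers $2,\dots,L-1$ each apply one more block to each pair, and layer $L$ computes $\Psi$. This realizes $D_t=N-t+L-1$. Since $1+\sum_tD_t=E$, (3) gives the lower bound in part 1.

**Step 3: part 3.** The full state $H_t=(h^1_t,\dots,h^L_t)\in\mathbb R^{WL}$ is updated by a map with at most $2^{WL}$ pieces, and the output is linear in $H_t$. Lemmas 4 and 1 give the upper bound.

For the lower bound, let $\psi(x)=\sigma(3x-1)-\sigma(3x-2)$. It has corners with values $0$ and $1$. Take a first layer consisting of the two neurons of $\psi(x_t)$ and a third neuron with

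$$
r_1=0,\qquad r_t=\sigma\big(\lambda r_{t-1}+\lambda\psi(x_{t-1})\big),
$$

where $\lambda>0$. One neuron in the second layer then outputs

$$
\sigma\big(r_N+\psi(x_N)-c\big)=\sigma\Big(\sum_{t=1}^N\lambda^{N-t}\psi(x_t)-c\Big),
$$

and any further layers copy this value. Choose $\lambda=2$ and $c=2^{N-1}-\frac12$. At corners, the terms with $t\ge2$ sum to any integer $j$ with $0\le j<2^{N-1}$. Each equation $2^{N-1}\psi(a_1)=c-j$ has its own solution in $(1/3,2/3)$. Lemma 5 gives $M\ge2^{N-1}$. ∎

**Remark.** The example in Step 3 also works with the contraction $\lambda=3/4$. The $2^{N-1}$ corner sums lie in $[0,4)$ and are distinct by the rational root theorem. Averaging over $c\in[0,5]$ shows that some interval $(c-\lambda^{N-1},c)$ contains at least $(3/2)^{N-1}/5$ of them. For this $c$, Lemma 5 gives $M\ge(3/2)^{N-1}/5$.

## 5 Proof of Theorem 3

We construct a stack in which the prefix selects one of many slopes for a crease in the last two tokens. A single layer of width $M$ obtains all such slopes as sums of $M^2$ fixed numbers, and the resulting rational relations survive limits. Dimension counts over $\mathbb Q$ of this kind are classical in algebraic complexity [13].

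**Lemma 6.** *Let $f$ be a pointwise limit on $[0,1]^N$ of outputs at time $N$ of networks in $\mathcal{RNN}_1(M,1)$. Let $\mathcal M\subset(1,\infty)$ be finite. Suppose that for each $\mu\in\mathcal M$ there is a prefix $z^\mu\in[0,1]^{N-2}$ with*

$$
f(z^\mu,v,y)=\sigma(\mu y-v),\qquad (v,y)\in[0,1]^2 .
$$

*If the numbers $1/\mu$, $\mu\in\mathcal M$, are linearly independent over $\mathbb Q$, then $M^2\ge|\mathcal M|$.*

The proof is in Appendix A.6.

*Proof of Theorem 3.* Let $D_t=N-t+L-1$. List the functions $T_{w^k}(x_t)$ with $t\le N-2$ and $0\le k<D_t$ as $\zeta_1,\dots,\zeta_J$. Their number is

$$
J=E-1-D_{N-1}-D_N=E-2L.
$$

The function $\Gamma(s)=\sum_{i=0}^{w-1}\sigma(s-i/w)$ has slope $i$ on $I_i=((i-1)/w,i/w)$, for $1\le i\le w$. For $\delta>0$, define

$$
f(X)=\sigma\Big(\pi x_N+\sum_{j=1}^Jw^j\,\frac{\Gamma(\zeta_j+\delta x_N)-\Gamma(\zeta_j)}{\delta}-x_{N-1}\Big).
$$

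We first realize $f$ by a stack. Use the blocks of Section 4, enlarged to copy all earlier iterates of $T_w$. Each has at most $w+N+L$ neurons. If $L=2$, the state of the first layer at time $N-1$ provides the iterates of $x_t$ up to order $N-t=D_t-1$. If $L\ge3$, the state of layer $L-2$ at time $N$ provides them up to order $N-t+L-2=D_t-1$.

In either case, layer $L-1$ can read all the $\zeta_j$, together with $x_{N-1}$ and $x_N$, at time $N$. It uses $2wJ+2$ neurons to compute the values of $\Gamma$ and to copy the last two tokens. Layer $L$ applies the outer $\sigma$. Since $N\le E$ and $N(N+L)\le3E$, the width is at most

$$
N(w+N+L)+2wJ+2\le5Ew.
$$

Next, $T_w$ maps each $I_i$ onto $(0,1)$. Hence for every $\iota\in\{1,\dots,w\}^J$ there is a prefix with $\zeta_j\in I_{\iota_j}$ for all $j$. Fix one prefix for each $\iota$, and choose $\delta$ so small that also $\zeta_j+\delta\in I_{\iota_j}$ in these finitely many cases. On the prefix belonging to $\iota$,

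$$
f=\sigma(\mu_\iota x_N-x_{N-1}),\qquad \mu_\iota=\pi+\sum_jw^j\iota_j .
$$

The $w^J$ integers $\sum_jw^j\iota_j$ are distinct. The rational functions $1/(s+n)$ with distinct integers $n$ are linearly independent, and $\pi$ is transcendental. Therefore the numbers $1/\mu_\iota$ are linearly independent over $\mathbb Q$, and Lemma 6 gives $M^2\ge w^J$. ∎

## 6 Proof of Theorem 4

We remove the delay in the flattening of [16] by running the lower layers ahead on every possible continuation of the input. This is a form of the look-ahead technique of circuit design [11]. For a word $\omega$ over $\Sigma$, let $h^l(\omega)$ be the state of layer $l$ of $\mathcal N$ after reading $\omega$.

**Lemma 7.** *Let $|\Sigma|=q\ge2$ and $j\ge0$. There is a recurrent layer of width at most $6q^{L+j}W+1$, with state $\tilde h_t$, and an affine map that sends $\tilde h_t$ to the table $\big(h^L(x_{1:t}u)\big)_{u\in\Sigma^j}$ for all $X\in\Sigma^N$ and $0\le t\le N$. For $t\ge1$, a linear map suffices.*

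The proof is in Appendix A.7.

*Proof of Theorem 4.* Part 1 is Lemma 7 with $j=0$. For part 2 we round the tokens and use shifted thresholds to handle the transition regions, in the spirit of [9]. It is enough to achieve error $3\varepsilon$.

Take an integer $n\ge\max\{1,\Lambda/\varepsilon\}$ and let $\Sigma=\{0,1/n,\dots,1\}^{d_x}$. For an integer $R$ chosen below and $1\le r\le R$, define coordinatewise

$$
\rho_r(x)=\frac1n\sum_{i=0}^{n-1}\Big[\sigma\big(R(nx-i)-r+1\big)-\sigma\big(R(nx-i)-r\big)\Big].
$$

Then $|\rho_r(x)-x|\le1/n$. Moreover, $\rho_r(x)$ is a grid point unless the fractional part of $nx$ lies in $((r-1)/R,r/R)$. Call $r$ *good* for $X$ if $\rho_r(x_t)\in\Sigma$ for all $t$. At most $d_xN$ indices are not good.

For a table $\tau\in[-1,1]^{\Sigma^2}$, let $\mathcal I(\tau,v,y)$ be its piecewise multilinear interpolant at $(v,y)\in[0,1]^{2d_x}$. This is a continuous function of $(\tau,v,y)$. By Cybenko's theorem [4], every continuous function on a cube is a uniform limit of linear combinations of functions $\sigma(\ell)-\sigma(\ell-1)$ with $\ell$ affine. Choose such a combination $G$ within $\varepsilon$ of $\mathcal I$. It is bounded on the whole space, say by $B$. Both $B$ and the size of $G$ depend only on $n,d_x,\varepsilon$.

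For each $r$ we use three groups of neurons.

- At time $t$, the first group computes $\rho_r(x_t)$ and a copy of $x_t$.
- The second group is the layer of Lemma 7 with $j=2$, run one step late. It is zero at time $1$ and reads $\rho_r(x_{t-1})$ at time $t\ge2$. For good $r$, its state at time $t-1$ therefore gives, by a fixed affine map, the table $\tau$ of final outputs of $\mathcal N$ on the words $\rho_r(x_{1:t-2})u$, $u\in\Sigma^2$.
- At time $t\ge2$, the third group computes $G(\tau,x_{t-1},x_t)$.

For good $r$, the value $\mathcal I(\tau,x_{t-1},x_t)$ is a convex combination of outputs of $\mathcal N$ at points within $1/n$ of $x_{1:t}$. The third group thus has error at most $2\varepsilon$. For other $r$ its error is at most $B+1$. With $R=\lceil d_xN(B+1)/\varepsilon\rceil$, the average over $r$ has error at most $3\varepsilon$ for every $t\ge2$.

For $t=1$, add one group computing $G(\tau',x_1,x_1)$, where $\tau'_{(a,a')}$ is the output of $\mathcal N$ on the one-letter word $a'$. Its error is at most $2\varepsilon$.

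To switch between the groups, add a neuron with $e_0=0$ and $e_t=\sigma(1)=1$ for $t\ge1$. Subtract $K(1-e_{t-1})$ from the preactivations of all second and third groups, and subtract $Ke_{t-1}$ from those of the added group. For large $K$, the former vanish at time $1$ and the latter vanish at all later times. The total width is $O(RW)=O(NW)$, with constants depending only on $d_x,L,\Lambda,\varepsilon$. ∎

## 7 Conclusion

On scalar sequences of a given length, a single ReLU recurrent layer represents the same maps as an arbitrary stack. Stacking saves width, and Theorem 2 gives the exact exponent of the saving. Over a finite alphabet, the saving is at most a factor independent of the width and the sequence length.

Two questions remain. For pointwise limits, our bounds place the exponent between $E/2-L$ and $E$. For vector tokens, one layer represents a proper subclass of the past-dependent CPWL sequences, and we do not have an intrinsic description of it.

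## A Proofs

### A.1 Proof of Lemma 1

Introduce clock neurons $e^1,\dots,e^N$, and write $e^0_t=1-\sum_{j=1}^Ne^j_t$. Update them by $e^j_t=\sigma(e^{j-1}_{t-1})$. Starting from the zero state, this gives $e^j_t=\mathbf 1\{j=t\}$ for $0\le j,t\le N$.

Take a smallest cascade for each $f^{(t)}$. Write a neuron of stage $j$ as $\sigma(bx_j+c+\sum_ia_i\nu_i)$, where the $\nu_i$ are the neurons of stage $j-1$ in the same cascade. The sum is empty for $j=1$. Replace it by the recurrent neuron

$$
\nu_t=\sigma\Big(bx_t+c+\sum_ia_i\nu_{i,t-1}-(|b|+|c|)\,(1-e^{j-1}_{t-1})\Big).
$$

By induction on $t$, at time $t$ the neurons of stage $t$ take their cascade values and those of all other stages vanish.

Each $f^{(t)}$ is a constant plus a linear combination of the last-stage neurons of its cascade. Multiply that constant by $e^t$, and let the output map be the sum of the resulting $N$ linear forms. At time $t$, only the $t$-th form can be nonzero, and it equals $f^{(t)}(x_{1:t})$. ∎

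### A.2 Proof of Lemma 2

Consider the faces, contained in the polytope, of the arrangement formed by the given hyperplanes and the facet hyperplanes. Their barycentric subdivision has one $n$-simplex for each chain $F_0\subset\dots\subset F_n$ with $\dim F_j=j$.

For each $j\ge1$, record a hyperplane that contains $F_{j-1}$ but not $F_j$, and the side on which $F_j$ lies. There are at most $(2p+2w)^n$ possible records. The recorded hyperplanes determine all the affine hulls by successive intersection, and in particular determine $F_0$. Given $F_{j-1}$, the affine hull of $F_j$ and the recorded side determine $F_j$. Thus distinct chains have distinct records. ∎

### A.3 Proof of Lemma 3

After rescaling coordinates, assume $\Omega=[0,1]^n$. Fix a dissection into $S=s(f)$ simplices on which $f$ is affine. Let $\gamma_\Delta$ be the value of $\partial_yf$ in the simplex $\Delta$, and let $\mathcal H$ be the set of hyperplanes spanned by facets of the simplices. Let $\mathbf e$ be the unit vector in the $y$ direction. Call a hyperplane, or a facet spanning it, *vertical* if it is parallel to $\mathbf e$.

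Choose an interior point $o$ of $\Omega$ on no member of $\mathcal H$. If $n\ge2$, require also that $o\notin\operatorname{aff}G+\mathbb R\mathbf e$ for every $(n-2)$-dimensional face $G$ of a simplex. Only a null set is excluded.

For a facet $F$ of $\Delta$, define its shadow

$$
\operatorname{Sh}(F)=\{o+\lambda(p-o):p\in F,\ \lambda\ge1\}.
$$

Thus $x\in\operatorname{Sh}(F)$ exactly when the segment $[o,x]$ meets $F$. Put $\epsilon_{\Delta,F}=1$ if $\operatorname{aff}F$ separates $o$ from the interior of $\Delta$, and $\epsilon_{\Delta,F}=-1$ otherwise.

**Step 1: a formula for the derivative.** We show that, for almost every $x\in\Omega$,

$$
\partial_yf(x)=\partial_yf(o)+\sum_{\substack{(\Delta,F)\\F\text{ not vertical}}}\epsilon_{\Delta,F}\,\gamma_\Delta\,\mathbf 1_{\operatorname{Sh}(F)}(x). \tag{4}
$$

For almost every $x$, the point $x$ lies on no member of $\mathcal H$, and no point of $[o,x]$ lies on two distinct members. Along this segment, $\partial_yf$ changes only where the segment leaves a simplex $\Delta^-$ and enters a simplex $\Delta^+$. Such a point belongs to no other simplex. It lies on exactly one facet of each of $\Delta^\pm$, and these two facets span the same hyperplane.

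The change at this point is $\gamma_{\Delta^+}-\gamma_{\Delta^-}$. If the hyperplane is not vertical, this is the contribution of the two facets to (4). If it is vertical, the change is zero: by continuity the two affine pieces agree on the hyperplane, so they have the same derivative along $\mathbf e$. Summing the changes proves (4).

**Step 2: integrating a shadow.** Let $F$ be nonvertical. If $n=1$, its shadow is a half-line. If $n\ge2$, the shadow is an intersection of $n+1$ half-spaces. Their boundaries are $\operatorname{aff}F$ and the hyperplanes $\operatorname{aff}(\{o\}\cup G)$, where $G$ runs over the facets of $F$.

None of these boundaries is vertical. Indeed, $\operatorname{aff}G+\mathbb R\mathbf e$ is a hyperplane because $F$ is nonvertical. It is the only vertical hyperplane containing $G$, and it does not contain $o$. Therefore

$$
\operatorname{Sh}(F)=\{(z,y):y\ge a_i(z)\text{ for all }i,\quad y\le a'_j(z)\text{ for all }j\},
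$$

with at most $n+1$ affine functions $a_i,a'_j$ in total. Define

$$
\alpha_F=\max\{0,a_1,a_2,\dots\},\qquad \beta_F=\max\big\{\alpha_F,\ \min\{1,a'_1,a'_2,\dots\}\big\}.
$$

Both are continuous on $\mathbb R^{n-1}$ and have at most $n+3$ pieces. For $0\le y\le1$,

$$
\int_0^y\mathbf 1_{\operatorname{Sh}(F)}(z,v)\,dv=\sigma(y-\alpha_F(z))-\sigma(y-\beta_F(z)).
$$

Integrating (4) gives

$$
f(z,y)=f(z,0)+\partial_yf(o)\,\sigma(y)+\sum_{\substack{(\Delta,F)\\F\text{ not vertical}}}\epsilon_{\Delta,F}\gamma_\Delta\big[\sigma(y-\alpha_F(z))-\sigma(y-\beta_F(z))\big].
$$

This holds for almost every $z$ by Fubini's theorem, and hence everywhere by continuity. Apart from $f(z,0)$, there are at most $1+2(n+1)S$ terms, all of the required form.

**Step 3: induction on $n$.** If $n=1$, the remaining term is the constant $f(0)\sigma(1)$. The total is at most $2+4S\le9S$.

If $n\ge2$, the facets lying in $\{y=0\}$ dissect that face of the cube, and each simplex contributes at most one. Thus $s(f(\cdot,0))\le S$. By induction, $f(z,0)$ is a sum of at most $(n+1)^2S$ terms $c\,\sigma(g(z))$, where each $g$ has at most $n+2$ pieces. These are terms of the required form with $b=0$. The total is at most

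$$
(n+1)^2S+2(n+1)S+1\le(n+2)^2S. \qquad ∎
$$

### A.4 Proof of Lemma 4

We use induction on $t$. For $t=0$ the function is constant and $\kappa=0$.

For $t\ge1$, choose a box $\Omega'$ containing the compact range of $H_{t-1}$. The function $G\circ\Phi_t$ has at most $(m+4)k$ pieces. Its value of $s$ on $\Omega'\times[0,1]$ is therefore bounded in terms of $m$ and $k$. Lemma 3, with $n=m+1$, gives

$$
G(H_t)=\sum_{i=1}^{C_0}c_i\,\sigma\big(b_ix_t+g_i(H_{t-1})\big),
$$

where $C_0=C_0(m,k)\ge1$ and each $g_i$ again has at most $m+4$ pieces. Take $C=2C_0$. By (1) and the induction hypothesis, $\kappa(G\circ H_t)\le C_0(1+C^{t-1})\le C^t$. ∎

### A.5 Proof of Lemma 5

Let $V_t$ be the span of $1$ and the $M$ coordinates of the state at time $t$, regarded as functions of $x_{1:t}$. Fix $a_1\in\mathcal A$ and corresponding corners $a_2,\dots,a_N$. Put

$$
p_t(x_{1:t})=\sum_{j\le t}u_j(x_j)+\sum_{j>t}u_j(a_j),\qquad \xi=\sum_{j=1}^Nu_j(a_j).
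$$

We claim that, for every $t$, there are $\lambda_t\in\mathbb R$ and $v_t\in V_t$ such that

$$
v_t=\Psi(p_t)+\lambda_tp_t\quad\text{on an open neighbourhood of }a_{1:t}. \tag{5}
$$

For $t=N$ this is the hypothesis. Suppose it holds for some $t\ge2$. Since $a_t$ is a corner, for all sufficiently small $\eta\ne0$ of a suitable sign we have

$$
u_t(a_t-\eta)=u_t(a_t),\qquad \delta:=u_t(a_t+\eta)-u_t(a_t)\ne0 .
$$

Take $|\eta|$ so small that the following also hold:

- both points $(a_{1:t-1},a_t\pm\eta)$ lie in the neighbourhood in (5);
- $\xi+\delta$ is not a breakpoint of $\Psi$;
- every neuron $\sigma(bx_t+g(x_{1:t-1}))$ at time $t$ with $b\ne0$ has nonzero preactivation at both points.

Define $\nabla v(z)=v(z,a_t-\eta)-v(z,a_t+\eta)$. This operator annihilates constants and all neurons with $b=0$. For a neuron with $b\ne0$, each of the two terms is, for $z$ near $a_{1:t-1}$, either identically zero or equal to $g(z)$ plus a constant. Since $g\in V_{t-1}$, the function $\nabla v_t$ agrees near $a_{1:t-1}$ with an element of $V_{t-1}$.

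On the other hand, (5) gives

$$
\nabla v_t=\Psi(p_{t-1})-\Psi(p_{t-1}+\delta)-\lambda_t\delta
$$

near $a_{1:t-1}$. There the middle term is an affine function of $p_{t-1}$, because $\xi+\delta$ is not a breakpoint. Constants belong to $V_{t-1}$, so (5) holds for $t-1$.

Finally take $t=1$. The function $p_1$ is affine and nonconstant near $a_1$, and $p_1(a_1)=\xi$ is a breakpoint of $\Psi$. Hence $v_1$ is not differentiable at $a_1$, and one of the $M$ neurons at time $1$ has a breakpoint there. Each of these neurons has at most one breakpoint, so $M\ge|\mathcal A|$. ∎

### A.6 Proof of Lemma 6

Fix $\mu\in\mathcal M$. On the prefix $z^\mu$, the output of the $n$-th network has the form

$$
\sum_{k=1}^Mq_k\,\sigma\Big(b_ky+c_k+\sum_{i=1}^MA_{ki}\,\sigma(b_iv+\gamma^\mu_i)\Big).
$$

All parameters depend on $n$, but only the $\gamma_i^\mu$ depend on $\mu$. The inner neurons have at most $M$ breakpoints in $v$. One of the $M+1$ open intervals $(r/(M+1),(r+1)/(M+1))$, $0\le r\le M$, therefore contains none. Pass to a subsequence on which this interval $J_\mu$ is fixed, as is the set $I_\mu$ of inner neurons that are positive on it.

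On the rectangle $J_\mu\times(0,1)$, the $k$-th outer preactivation is

$$
b_ky+\Big(\sum_{i\in I_\mu}A_{ki}b_i\Big)v+\text{constant}.
$$

It is either constant or vanishes on a line $\ell_k$. Write these lines with unit normals and pass to a further subsequence. We may then assume, for each $k$, that $\ell_k$ is always absent, converges to a line, or eventually leaves every compact set.

Some $\ell_k$ must converge to the line $y=v/\mu$. Otherwise, since that line crosses the rectangle, we could choose a small disc in the rectangle, centred on the line, that avoids all the $\ell_k$ for large $n$. The outputs would be affine on this disc, and so would their pointwise limit $\sigma(\mu y-v)$. This is false.

For such an index $k=k_\mu$, we have $b_k\ne0$ for large $n$, and the slope of $\ell_k$ tends to $1/\mu$. Define $\alpha_{ki}=-A_{ki}b_i/b_k$, with $\alpha_{ki}=0$ if $b_k=0$. The array $\alpha$ does not depend on $\mu$. Let $\chi_\mu\in\{0,1\}^{M\times M}$ be the indicator of $\{k_\mu\}\times I_\mu$. Since $\mathcal M$ is finite, there is a common subsequence along which

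$$
\langle\alpha,\chi_\mu\rangle\longrightarrow1/\mu\qquad\text{for all }\mu\in\mathcal M .
$$

Any rational linear relation among the $\chi_\mu$ therefore also holds among the numbers $1/\mu$. Hence the $\chi_\mu$ are linearly independent in $\mathbb Q^{M\times M}$, and $|\mathcal M|\le M^2$. ∎

### A.7 Proof of Lemma 7

Let $Z_t$ be the table of all $h^l(x_{1:t}u)$ with $1\le l\le L$ and $u\in\Sigma^{L-l+j}$. It has at most $2q^{L+j-1}W$ scalar entries.

Suppose $x_t=a$. Put $\omega=au$, and let $\omega^-$ be $\omega$ without its last letter. Then

$$
h^l(x_{1:t}u)=\sigma\big(A_lh^l(x_{1:t-1}\omega^-)+B_lh^{l-1}(x_{1:t-1}\omega)+c_l\big).
$$

The first state on the right is in $Z_{t-1}$. So is the second if $l\ge2$; for $l=1$ it is a constant determined by $\omega$. Thus, for each scalar entry of $Z_t$, there are affine functions $p_a$, $a\in\Sigma$, independent of $t$, such that the entry equals $\sigma(p_{x_t}(Z_{t-1}))$.

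Let $K>0$ bound the finitely many values $|p_a(Z_{t-1})|$ that occur for $t\le N$. Choose a linear functional $\lambda$ with $|\lambda(a-a')|\ge3K$ for distinct $a,a'\in\Sigma$. The function

$$
\phi(s)=\sigma(s)-2\sigma(s-K)+\sigma(s-2K)
$$

equals $\sigma(s)$ for $s\le K$ and vanishes outside $(0,2K)$. The entry therefore equals

$$
\sum_{a\in\Sigma}\phi\big(p_a(Z_{t-1})+\lambda(x_t-a)\big).
$$

This is a linear combination of $3q$ neurons whose preactivations are affine in $(Z_{t-1},x_t)$.

Take all these neurons, together with one neuron satisfying $e_0=0$ and $e_t=\sigma(1)$ for $t\ge1$. For $0\le t\le N$, the table $Z_t$ is a fixed linear function of the state plus $(1-e_t)Z_0$. Substituting this expression for $Z_{t-1}$ into the preactivations defines the required recurrent layer. ∎

### A.8 Proof of Proposition 1

We use [1, Theorem 1]: every CPWL function on $\mathbb R^n$ is represented by a ReLU network with two hidden layers.

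*Part 1.* The formula in Lemma 3 extends each $f^{(t)}$ to a CPWL function on the whole space. Choose a network with two hidden layers for each extension. The first recurrent layer holds a shift register for the past tokens, the clock of Appendix A.1, and the first hidden layers of these networks. The second recurrent layer holds their second hidden layers, with output biases supplied by constant neurons. Subtracting a large multiple of $1-e^t$ from the second-layer preactivations of the $t$-th network switches it off at all other times.

At time $1$, a single recurrent layer computes a network $g$ with one hidden layer. Since $\sigma(s)-\sigma(-s)=s$, the map $v\mapsto g(c+v)-g(c-v)$ is linear near $0$ for every $c$. This fails for $g(c+v)=\max\{0,v_1,v_2\}$, the example of [10], with $c$ the centre of the cube.

*Part 2.* Put $e_t=\mathbf 1\{t\ge1\}$, and set all tokens and states to zero for $t\le0$. If $c_l$ is replaced by $c_le_t$, the recursion of the stack holds for all integers $t$. As in [16], the vector

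$$
H_t=\big(h^1_t,h^2_{t-1},\dots,h^L_{t-L+1},\ e_t,\dots,e_{t-L+1}\big)
$$

is the state of a single recurrent layer with $H_0=0$.

For $t\ge1$, the pair $(H_{t-1},x_t)$ determines every $h^l_j$ with $t-l<j\le t$, by induction on $l$ and then on $j$. The output $Qh^L_t$ is thus a fixed CPWL function of $(H_{t-1},x_t)$. Represent this function with two hidden layers. Place the first alongside $H_t$, and use the second as the second recurrent layer. ∎

## References

[1] F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[2] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, LNCS 33, 1975.

[3] R. A. Cuninghame-Green and P. F. J. Meijer. An algebra for piecewise-linear minimax problems. *Discrete Applied Mathematics*, 2, 1980.

[4] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2, 1989.

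[5] Y. Jiao, Y. Wang and B. Yan. Approximation bounds for recurrent neural networks with application to regression. arXiv:2409.05577, 2024.

[6] C. Koutschan, A. Ponomarchuk and J. Schicho. Representing piecewise-linear functions by functions with minimal arity. RICAM Report 2024-11, 2024.

[7] J.-N. Lin, H.-Q. Xu and R. Unbehauen. A generalization of canonical piecewise-linear functions. *IEEE Transactions on Circuits and Systems I*, 41, 1994.

[8] M. Lizaire, M. Rizvi-Martel, É. Dupuis and G. Rabusseau. On the role of depth in the expressivity of RNNs. In *AISTATS*, 2026. arXiv:2604.02201.

[9] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 2021.

[10] A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

[11] K. K. Parhi. *VLSI Digital Signal Processing Systems: Design and Implementation*. Wiley, 1999.

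[12] R. Pascanu, C. Gulcehre, K. Cho and Y. Bengio. How to construct deep recurrent neural networks. In *ICLR*, 2014.

[13] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6, 1997.

[14] C. Song, G. Hwang, J. Lee and M. Kang. Minimal width for universal property of deep RNN. *Journal of Machine Learning Research*, 24, 2023.

[15] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[16] J. S. Turek, S. Jain, V. A. Vo, M. Capotă, A. G. Huth and T. L. Willke. Approximating stacked and bidirectional recurrent architectures with the delayed recurrent neural network. In *ICML*, 2020.

[17] J. P. Zimmermann. Two hidden layer suffice: the caterpillar net. arXiv:2610.26795, 2026.
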